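# THE EXACT UNIFORM ERROR OF THE SAMPLE BAND DEPTH

Claude

*Autonomous unpublished manuscript*

## Abstract

The band depth measures how central a curve is within a population of curves. Its sample version is known not to be uniformly consistent for some distributions. We determine the exact size of the error. For independent observations from an arbitrary distribution on $C(I)$, and a fixed maximal number of curves per band, the uniform error over all of $C(I)$ converges almost surely to the supremum of the masses of the *free* families of bands. In such a family, almost every finite collection of bands shares a curve, and each band excludes a curve shared by the others. This gives a necessary and sufficient condition for uniform consistency. It also shows that consistency on every equicontinuous set is equivalent to consistency on the whole space. When the marginal distributions are continuous, the limit is a supremum of contact masses, and consistency holds exactly when the population depth is continuous. Sample deepest curves converge uniformly, even when the depth is inconsistent, provided the population depth has a unique maximizer among all real functions. For Brownian motion with level-shift outliers, the limiting error equals the maximal depth.

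KEY WORDS: Band Depth; Functional Data; Uniform Consistency; U-processes.

## 1. INTRODUCTION

Medians, ranks and trimmed means of functional observations require an ordering of curves, and a statistical depth supplies one. The depth is computed from a sample, and it is often evaluated at curves constructed from that same sample. Convergence at each fixed curve is then insufficient, and one needs to control the error uniformly.

López-Pintado and Romo (2006, 2009) defined the band depth of a curve through the proportion of sample bands containing its graph. Theorem 4 of their 2006 paper asserts that, under absolutely continuous marginal distributions, the sample depth is uniformly consistent on every equicontinuous set, and that its maximizers over such a set converge when the set contains a unique population maximizer. Gijbels and Nagy (2015) found counterexamples to the uniform consistency of the band depth and of related depths. They gave sufficient conditions for consistency, and proved that an adjusted band depth is consistent on equicontinuous sets. Kuelbs and Zinn (2015) identified a gap in the corresponding argument for the half-region depth, and proved its consistency on compact sets for processes with a smooth random level. Chakraborty and Chaudhuri (2014) showed that the band depth degenerates for several standard processes. Cascos and Molchanov (2017) and Liu, Zhang and Chen (2026) proved uniform consistency for variants of the band depth on a fixed finite grid.

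General results on empirical processes are also relevant. Steele (1978) showed that the uniform error over a class of sets converges to a constant. Talagrand (1987) characterized the vanishing of this constant by the absence of a set of positive probability whose samples are almost surely shattered. Both results concern independent observations, whereas sample bands share curves. Arcones and Giné (1993) gave random entropy criteria for U-processes. To our knowledge, neither the limiting error of the band depth nor a description of the distributions for which it vanishes has been given.

The purpose of this paper is to find both. Theorem 1 identifies the limit for every distribution on $C(I)$, with no assumption on the marginals and no equicontinuity restriction on the curves whose depth is evaluated. The free families in its statement are an adaptation of Talagrand's shattered sets. The new points are that the supremum of their masses is exactly the limiting error, and that dependence among sample bands does not reduce this error.

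Section 2 introduces free families. Section 3 contains the main theorem, its consequences for equicontinuous sets and continuous marginals, and the convergence of deepest curves. Section 4 applies the results to three models, and Section 5 concludes. All theorems and propositions are proved in the Appendix.

## 2. FREE FAMILIES OF BANDS

Let $I$ be a nondegenerate compact interval and let $C(I)$ carry the supremum norm. A *curve* is an element of $C(I)$, and inequalities between functions are understood at every point of $I$. The graph of $x$ is denoted by $G(x)$. A *band* is a set
$$b=\{(t,y):t\in I,\ L_b(t)\le y\le U_b(t)\},$$
where $L_b\le U_b$ are curves. The space $\mathbb B$ of bands is identified with a closed subset of $C(I)^2$. The band $B(x_1,\dots,x_j)$ has boundaries $\min_i x_i$ and $\max_i x_i$.

Fix $J\ge2$, and let $X_1,X_2,\dots$ be independent with Borel distribution $P$ on $C(I)$. For a finite set of indices $\tau$, write $B_\tau=B(X_i:i\in\tau)$. The *sample bands* are the $B_\tau$ with $\tau\subset\{1,\dots,n\}$ and $2\le|\tau|\le J$. For $n\ge J$, define two measures of total mass $J-1$ on $\mathbb B$ by
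$$\nu(H)=\sum_{j=2}^J\Pr\{B(X_1,\dots,X_j)\in H\},\qquad \nu_n(H)=\sum_{j=2}^J\binom nj^{-1}\sum_{|\tau|=j}\mathbf 1\{B_\tau\in H\}.$$
For $K\subset I\times\mathbb R$, let $[K]=\{b\in\mathbb B:K\subset b\}$, which is a closed set. The population and sample band depths of López-Pintado and Romo are
$$S_J(x)=\nu[G(x)],\qquad S_{n,J}(x)=\nu_n[G(x)].$$
These formulas make sense for every function $x:I\to\mathbb R$. The maximal depth is $M_J=\sup_{x\in C(I)}S_J(x)$.

Bands $b_1,\dots,b_N$ are *concurrent* if some curve lies in all of them, that is, if $\max_kL_{b_k}\le\min_kU_{b_k}$. Their intersection is then a band.

**Definition 1.** A Borel set $H\subset\mathbb B$ is *free* if, for every $N\ge1$ and $\nu^{N+1}$-almost every $(b_0,\dots,b_N)\in H^{N+1}$, some curve lies in each of $b_1,\dots,b_N$ but not in $b_0$. The *free mass* of $P$ is
$$\delta_J(P)=\sup\{\nu(H):H\text{ is free}\}.$$

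Equivalently, the requirement is that $b_1,\dots,b_N$ be concurrent and that $b_1\cap\dots\cap b_N\not\subset b_0$. Thus, when bands are drawn independently from a free family, their intersection shrinks at every draw and always contains a curve. Null sets are free, and so are Borel subsets of free families.

## 3. ASYMPTOTIC RESULTS

### 3.1 The Uniform Error

The main result identifies the free mass with the limiting error.

**Theorem 1.** Let $P$ be any probability distribution on $C(I)$. Then:

*(i)* As $n\to\infty$,
$$\sup_{x\in C(I)}|S_{n,J}(x)-S_J(x)|\xrightarrow{a.s.}\delta_J(P).$$
Moreover, $\delta_J(P)\le M_J$.

*(ii)* The one-sided error $D_n=\sup_{x\in C(I)}\{S_{n,J}(x)-S_J(x)\}$ has the same almost sure limit, and $ED_n$ decreases to $\delta_J(P)$. For all $n\ge J$ and $\varepsilon>0$,
$$\Pr\{D_n\le\delta_J(P)-\varepsilon\}\le\exp(-2n\varepsilon^2/c_J^2),\qquad c_J=2+\dots+J.$$

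Definition 1 involves only independent bands, although the sample bands are dependent. For general U-processes, shattering of independent tuples does not imply inconsistency. For instance, finite collections of disjoint pairs shatter independent pairs drawn from an atomless law, yet each collection contains at most $n/2$ of the $\binom n2$ sample pairs. Lemma 3 in the Appendix shows that bands cannot behave in this way.

The next result shows that compact sets detect at least half of the error, up to an arbitrarily small loss.

**Theorem 2.** Let $P$ be any probability distribution on $C(I)$. Then:

*(i)* For every $\varepsilon>0$ there is a nonrandom compact set $E\subset C(I)$ such that, almost surely,
$$\liminf_{n\to\infty}\ \sup_{x\in E}\{S_{n,J}(x)-S_J(x)\}\ge\tfrac12\delta_J(P)-\varepsilon.$$

*(ii)* The following are equivalent:

- (a) every free family is $\nu$-null;
- (b) $S_{n,J}$ is strongly uniformly consistent on $C(I)$;
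- (c) $S_{n,J}$ is strongly uniformly consistent on every equicontinuous set.

### 3.2 Continuous Marginal Distributions

When the marginals have no atoms, the free mass has a simpler description. For $K\in\mathbb B$, let
$$T(K)=\{b\in[K]:U_b(t)=U_K(t)\text{ or }L_b(t)=L_K(t)\text{ for some }t\in I\}$$
be the set of bands that contain $K$ and touch it. Put $\gamma_J(P)=\sup_{K\in\mathbb B}\nu(T(K))$.

**Theorem 3.** Let $P$ be a probability distribution on $C(I)$. Then:

*(i)* $\delta_J(P)\le\gamma_J(P)$, and $\gamma_J(P)=0$ if and only if $S_J$ is continuous on $C(I)$.

*(ii)* If $X_1(t)$ has no atoms for every $t\in I$, then $\delta_J(P)=\gamma_J(P)$. In this case, the statements in Theorem 2 *(ii)* hold if and only if $S_J$ is continuous on $C(I)$.

The sufficiency of a null boundary condition is in the spirit of Ranga Rao (1962). The condition holds, for example, under the smoothing used by Kuelbs and Zinn (2015): $X=Y+Z$, where $Z$ is a real random variable with a density, independent of the process $Y$. Indeed, contact with $U_K$ requires $\min_t\max_i\{Y_i(t)+Z_i-U_K(t)\}=0$. Adding $s$ to every $Z_i$ increases this quantity by $s$, so it vanishes only for a Lebesgue null set of $(Z_1,\dots,Z_j)$. Contact with $L_K$ is treated in the same way.

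### 3.3 The Deepest Function

Deepest curves can converge even when $\delta_J(P)>0$. The proof applies the semicontinuity argument of Wald (1949) to graphs, regarded as compact sets.

**Theorem 4.** Let $P$ be any probability distribution on $C(I)$. Then:

*(i)* The maximum of $S_J$ over all functions $I\to\mathbb R$ is attained and equals $M_J$. Also, $\sup_{x\in C(I)}S_{n,J}(x)\xrightarrow{a.s.}M_J$.

*(ii)* Let $m_n$ be curves with $\liminf_nS_{n,J}(m_n)\ge M_J$ almost surely. Assume either that

- (a) exactly one function $m:I\to\mathbb R$ has depth $M_J$, or that
- (b) exactly one curve $m$ has depth $M_J$, and the sequence $(m_n)$ is almost surely equicontinuous.

Then $m$ is continuous and $\|m_n-m\|_\infty\xrightarrow{a.s.}0$.

The condition on the depths of $m_n$ holds for maximizers of $S_{n,J}$ over $C(I)$, or over any set of curves containing $m$. Case (b) therefore proves Theorem 4 *(ii)* of López-Pintado and Romo (2006) without any assumption on the marginals. Case (a) also dispenses with equicontinuity, under a stronger uniqueness assumption.

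## 4. EXAMPLES

Throughout this section, $I=[0,1]$. The first model has absolutely continuous marginals. It shows that the continuity assertion in Theorem 3 *(iii)* of López-Pintado and Romo (2006), and their Theorem 4 *(i)*, do not hold as stated. As noted above, the possibility of inconsistency was established by Gijbels and Nagy (2015).

**Proposition 1.** Let $X(t)=\sigma(t-V)^2$, where $\sigma$ is a fair random sign and $V$ is independent of $\sigma$ and uniform on $I$. Then:

*(i)* For every $J$, $\delta_J(P)\ge1/2$ and $S_J$ is discontinuous.

*(ii)* $\delta_2(P)=M_2=1/2$, and zero is the only function with $S_2(x)=1/2$. The minimum $x_n$ of the nonnegative sample curves is 2-Lipschitz and satisfies $S_2(x_n)=0$, although $S_{n,2}(x_n)\xrightarrow{a.s.}1/2$.

The second model applies the asymmetric contamination of López-Pintado and Romo (2006, Section 6) to Brownian motion. Here the error is as large as Theorem 1 allows.

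**Proposition 2.** Let $X=W+a\zeta$, where $W$ is standard Brownian motion, $a>0$, and $\zeta$ is an independent Bernoulli variable with parameter $q\in(0,1)$. Then $\delta_J(P)=M_J>0$ for every $J$.

The third model uses independent bumps, a device we borrow from the counterexamples of Gijbels and Nagy (2015). Let $\varphi_k\ge0$ be nonzero curves with disjoint supports and $\|\varphi_k\|_\infty\to0$.

**Proposition 3.** Let $X=\zeta\sum_k\xi_k\varphi_k$, where $\zeta,\xi_1,\xi_2,\dots$ are independent Bernoulli variables with parameters $1/2,p_1,p_2,\dots$, and $p_k\le1/2$. If $\sum_kp_k^N<\infty$ for some integer $N\ge1$, then $\delta_J(P)=0$ for every $J$. Otherwise $\delta_J(P)\ge1/2$ for every $J$.

Thus the depth is uniformly consistent for $p_k=k^{-\alpha}/2$ with any $\alpha>0$, but not for $p_k=1/\log(k+8)$. In both cases the band $G(0)$ has positive mass, so $\gamma_J(P)>0$ and $S_J$ is discontinuous. When the marginals have atoms, continuity of the depth therefore does not decide consistency. The same threshold appears in the estimation of Bernoulli means studied by Cohen and Kontorovich (2023).

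## 5. CONCLUSIONS

For independent continuous curves and fixed $J$, the limiting uniform error of the sample band depth is the free mass of the distribution. Its vanishing is necessary and sufficient for consistency on $C(I)$, and equally for consistency on all equicontinuous sets. Under continuous marginals, this condition amounts to continuity of the population depth. Convergence of deepest curves does not require it, and follows under the uniqueness conditions of Theorem 4. We have not studied rates of convergence or the exact limit on a prescribed proper subset of $C(I)$.

## APPENDIX: PROOFS

Write $\delta=\delta_J(P)$. An empty family of bands is regarded as concurrent, with intersection $I\times\mathbb R$. No band contains this intersection.

The strong law for U-statistics with bounded kernels (Serfling, 1980, Section 5.4) gives
$$\nu_n(H)\xrightarrow{a.s.}\nu(H)\quad\text{for each Borel }H\subset\mathbb B.\tag{1}$$
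This remains true when $H$ depends in a jointly measurable way on $X_1,\dots,X_m$, with $m$ fixed. To see it, condition on these curves and discard the index sets meeting $\{1,\dots,m\}$, whose total weight is $O(1/n)$. Applying (1) to finite unions from a countable base also shows that $\nu_n\to\nu$ weakly, almost surely.

We begin with four lemmas. For a family $\mathcal A$ of index sets of sample bands, put
$$K_{\mathcal A}=\bigcap_{\tau\in\mathcal A}B_\tau,\qquad w_n(\mathcal A)=\sum_{\tau\in\mathcal A}\binom n{|\tau|}^{-1}.$$

**Lemma 1.** For every sample,
$$D_n=\sup_{K\in\mathbb B}\{\nu_n[K]-\nu[K]\}=\max_{\mathcal A}\{w_n(\mathcal A)-\nu[K_{\mathcal A}]\},$$
where the maximum is over the families whose bands are concurrent. In particular, $D_n$ is a nonnegative Borel function of the sample.

*Proof.* Given $K\in\mathbb B$, let $x_r(t)=L_K(t)+\{U_K(t)-L_K(t)\}\sin^2(rt)$. Every band containing $K$ contains $G(x_r)$. If $K\not\subset b$, then $U_b<U_K$ or $L_b>L_K$ on some subinterval. For large $r$, the curve $x_r$ meets both boundaries of $K$ in that subinterval, so $G(x_r)\not\subset b$. By dominated convergence, $S_J(x_r)\to\nu[K]$ and $S_{n,J}(x_r)\to\nu_n[K]$. Since graphs of curves are bands, the first equality follows.

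For $K\in\mathbb B$, take $\mathcal A=\{\tau:K\subset B_\tau\}$. Then $\nu_n[K]=w_n(\mathcal A)$ and $\nu[K]\ge\nu[K_{\mathcal A}]$. Conversely, a nonempty concurrent family has $K_{\mathcal A}\in\mathbb B$ and $\nu_n[K_{\mathcal A}]\ge w_n(\mathcal A)$. The value zero of the empty family is approached by constant curves tending to infinity. ∎

**Lemma 2.** Let $\rho$ be a probability on a Polish space $\mathcal Z$, and let $F$ be a finite set. For each $n$ in an infinite set of integers, let $(W_k^n,e_k^n)_{k\le n}$ be an exchangeable sequence in $\mathcal Z\times F$. Suppose that, for each $N$, the law of $(W_k^n)_{k\le N}$ converges to $\rho^N$ in total variation. Then there are a subsequence and a probability $Q$ on the laws $\lambda$ on $\mathcal Z\times F$ with first marginal $\rho$ such that, along the subsequence,
$$E\phi\big((W_k^n,e_k^n)_{k\le N}\big)\longrightarrow\int\Big(\int\phi\,d\lambda^N\Big)\,dQ(\lambda)$$
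for every $N$ and every bounded Borel function $\phi$.

*Proof.* Fix $N$ and $e\in F^N$. Let $\mu_n$ be the law of $(W_k^n)_{k\le N}$, and let $\mu_{n,e}\le\mu_n$ be the part on which the marks equal $e$. The measure $\mu_{n,e}\wedge\rho^N$ has a $\rho^N$-density with values in $[0,1]$. It differs from $\mu_{n,e}$ by at most $(\mu_n-\rho^N)^+$, whose mass tends to zero.

By weak compactness in $L^2(\rho^N)$ and diagonalization, these densities converge weakly along one subsequence for all $N$ and $e$. Hence the expectations of all bounded Borel functions converge. The limit laws are exchangeable, are consistent in $N$, and have marginal $\rho^N$ on $\mathcal Z^N$. They extend to the law of an infinite exchangeable sequence.

By de Finetti's theorem (Hewitt and Savage, 1955), this law is a mixture $\int\lambda^\infty dQ(\lambda)$. Its first components are independent with law $\rho$. The strong law, applied on a countable generating algebra, shows that $Q$-almost every $\lambda$ has first marginal $\rho$. ∎

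The next lemma passes from independent bands to all the bands of one sample.

**Lemma 3.** Let $H\subset\mathbb B$ be Borel with $\nu(H)>0$, and let $u$ be a curve. Suppose that, for every $N$ and $\nu^N$-almost every $(b_1,\dots,b_N)\in H^N$, there is a $t$ with $\min_kU_{b_k}(t)>u(t)$. Then, almost surely, for every $n$ there is a $t$ such that $U_b(t)>u(t)$ for all sample bands $b$ belonging to $H$. The symmetric statement holds for lower boundaries.

*Proof.* Call a finite list of curves *high* if all its members exceed $u$ at some common point. This is an open condition, and it is inherited by sublists.

Let $\mathcal Z$ be the disjoint union of the spaces $C(I)^j$, $2\le j\le J$. Let $\rho$ be the restriction of $\sum_jP^j$ to $\{w:B(w)\in H\}$, divided by $\nu(H)$. For $r\in F=\{1,\dots,J\}$, let $w(r)$ be the $r$-th member of $w$, or its last member if $w$ has fewer than $r$ members.

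Draw $W_1,\dots,W_n$ independently from $\rho$. By hypothesis, there is almost surely a choice of marks $(e_1,\dots,e_n)\in F^n$ for which $(W_k(e_k))_{k\le n}$ is high. Select uniformly among all such choices. The resulting marked sequence is exchangeable. By Lemma 2, there is a law $\lambda$ on $\mathcal Z\times F$, with first marginal $\rho$, such that for every $N$ the marked curves are high $\lambda^N$-almost surely.

Let $\kappa$ be the law of $w(e)$ under $\lambda$. Each $w(r)$ has a $P$-absolutely continuous law under $\rho$, so $\kappa\ll P$. Put $A=\{d\kappa/dP>0\}$. This set has two properties:

- Since $\kappa(A)=1$, $\rho$-almost every tuple has a member in $A$.
- Since $P|_A\ll\kappa$, $P^N$-almost every element of $A^N$ is high, for every $N$.

There are only countably many finite index sets. Hence, almost surely, every sample band in $H$ is generated by a tuple with a member in $A$, and every nonempty finite list of distinct observations lying in $A$ is high. Apply this to the list of all $X_i\in A$ with $i\le n$. At a point where these curves all exceed $u$, so does the upper boundary of every sample band in $H$. If the list is empty, there is no such band. ∎

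For a Borel set $H\subset\mathbb B$, define
$$H^+=\Big\{b\in\mathbb B:\ \nu^N\{(b_k)\in H^N:U_b\ge\min_kU_{b_k}\}=0\text{ for all }N\Big\}.$$
Define $H^-$ in the same way using the inequality $L_b\le\max_kL_{b_k}$, and put $H^*=H^+\cup H^-$. These sets are Borel by Fubini's theorem.

**Lemma 4.** Suppose that $\nu(H)>0$ and that almost every element of $H^N$ is concurrent, for every $N$. Then:

*(i)* Let $b_1,b_2,\dots$ be independent with a common law equivalent to $\nu|_H$. The probability that a fixed band $b$ contains $b_1\cap\dots\cap b_N$ for some $N$ is zero if $b\in H^*$, and one otherwise.

*(ii)* $H\cap H^*$ is free. If $H$ is free, then $\nu(H\setminus H^*)=0$.

*(iii)* If $H$ is free, it has compact free subsets $H_0$, with mass arbitrarily close to $\nu(H)$, such that $H_0$ is the support of $\nu|_{H_0}$. For such a set, $g=\max_{b\in H_0}L_b$ and $h=\min_{b\in H_0}U_b$ are continuous and $g\le h$. For every dense sequence $(b_k)$ in $H_0$, we have $\max_{k\le N}L_{b_k}\uparrow g$ and $\min_{k\le N}U_{b_k}\downarrow h$ uniformly.

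*Proof.* *(i)* If $b\in H^+$, then almost surely, for each $N$, the curve $\min_{k\le N}U_{b_k}$ lies in the intersection but not in $b$. The case $b\in H^-$ is symmetric. If $b\notin H^+$, the event $U_b\ge\min_{k\le N}U_{b_k}$ has positive probability for some $N$. Almost surely it occurs in one of the successive independent blocks of length $N$. If also $b\notin H^-$, the same argument applies to the lower boundary, and $b$ contains a finite intersection.

*(ii)* Both assertions follow from *(i)* and Fubini's theorem.

*(iii)* By inner regularity, choose a compact subset of $H$ of nearly full mass, and let $H_0$ be the support of the restriction of $\nu$ to it. The closed condition $L_b\le U_{b'}$ holds almost everywhere on $H_0^2$, hence everywhere on $H_0^2$. Thus $g\le h$. The boundaries of the bands in $H_0$ form a bounded equicontinuous family, so $g$ and $h$ are continuous. The last assertion follows from Dini's theorem. ∎

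We call a set $H_0$ of positive mass as in *(iii)* a *reduced* free family. All its finite subfamilies are concurrent. If $\delta>0$, then $\delta$ is the supremum of the masses of the reduced free families.

**Proof of Theorem 1:** Every band in a reduced free family contains $G(g)$, so $\delta\le M_J$. The rest of the proof has four steps.

*Step 1: $\limsup_nED_n\le\delta$.* Let $\mathcal A_n$ be the first maximizer in Lemma 1, in a fixed ordering of the families. Put $\pi=\nu/(J-1)$. Independently of the sample, draw independent index sets $\tau_1,\dots,\tau_n$ with
$$\Pr(\tau_k=\tau)=(J-1)^{-1}\binom n{|\tau|}^{-1},\qquad 2\le|\tau|\le J.$$
Set $W_k^n=B_{\tau_k}$ and $e_k^n=\mathbf 1\{\tau_k\in\mathcal A_n\}$, and call the band $W_k^n$ *marked* if $e_k^n=1$. This sequence is exchangeable, and its marked bands are concurrent. For fixed $N$, the sets $\tau_1,\dots,\tau_N$ are disjoint with probability tending to one. Hence the law of $(W_k^n)_{k\le N}$ tends to $\pi^N$ in total variation.

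On $(\mathbb B\times\{0,1\})^N$, define $\phi_N=\pi[K]$ when the marked bands are concurrent with intersection $K$, and $\phi_N=0$ otherwise. This is a bounded Borel function. The intersection of the marked bands contains $K_{\mathcal A_n}$, so Lemma 1 gives
$$\frac{ED_n}{J-1}\le\Pr(e_1^n=1)-E\phi_N\big((W_k^n,e_k^n)_{k\le N}\big).$$
Apply Lemma 2 along a subsequence on which $ED_n$ tends to its upper limit. For every $N$,
$$\frac{\limsup_nED_n}{J-1}\le\int\Big\{\lambda(e=1)-\int\phi_N\,d\lambda^N\Big\}\,dQ(\lambda).\tag{2}$$

For $Q$-almost every $\lambda$, the marked bands are $\lambda^N$-almost surely concurrent for all $N$. Fix such a $\lambda$. If $\lambda(e=1)=0$, the integrand in (2) is zero. Otherwise, write $\lambda(db\times\{1\})=f(b)\pi(db)$ with $0\le f\le1$, and put $H=\{f>0\}$.

In an infinite independent sequence with law $\lambda$, the marked bands form an infinite independent sequence whose common law is equivalent to $\nu|_H$. Lemma 4 therefore applies to $H$, and its part *(i)* gives $\int\phi_N\,d\lambda^N\to\pi(\mathbb B\setminus H^*)$. The integrand in (2) thus converges to a limit no greater than
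$$\pi(H)-\pi(\mathbb B\setminus H^*)\le\pi(H\cap H^*)\le\frac{\delta}{J-1},$$
where the last inequality uses Lemma 4 *(ii)*. Dominated convergence in (2) completes this step.

*Step 2: $\liminf_nD_n\ge\delta$ almost surely.* Since $D_n\ge0$, we may assume $\delta>0$. Let $H$ be a reduced free family, and let $K_n$ be the intersection of the sample bands that belong to $H$. The sets $K_n$ decrease, and by (1) they are almost surely bands for large $n$. Put $R=\bigcup_n[K_n]$.

For each fixed $b\in H^*$, Lemma 3 applied to $U_b$ or $L_b$ shows that $b\notin R$ almost surely. By Fubini's theorem and Lemma 4 *(ii)*, $\nu(H\cap R)=0$ almost surely.

For $n\ge m$, every sample band in $H\cup[K_m]$ contains $K_n$. Applying (1) and then letting $m\to\infty$, we obtain
$$\liminf_n\nu_n[K_n]\ge\nu(H\cup R)=\nu(H)+\nu(R).$$
On the other hand, $\nu[K_n]\le\nu(R)$. Lemma 1 now gives $\liminf_nD_n\ge\nu(H)$. Take a sequence of reduced free families whose masses tend to $\delta$.

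*Step 3: proof of (ii).* Replacing one observation changes $S_{n,J}(x)$, and hence $D_n$, by at most $c_J/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\{\pm(D_n-ED_n)\ge\varepsilon\}\le\exp(-2n\varepsilon^2/c_J^2)\tag{3}$$
for either sign. By the Borel–Cantelli lemma, $D_n-ED_n\to0$ almost surely. Steps 1 and 2 then show that $D_n\to\delta$ almost surely and that $ED_n\to\delta$.

The function $S_{n+1,J}$ is the average of the $n+1$ sample depths obtained by deleting one observation. Hence $ED_{n+1}\le ED_n$. It follows that $ED_n\ge\delta$ for all $n$, and (3) yields the stated bound.

*Step 4: deviations of the opposite sign.* We use a second independent sample, as in Vapnik and Chervonenkis (1971), but keep its size $m\ge J$ fixed. Primes refer to this sample. Let $\mathcal K'$ be the finite set of intersections of nonempty concurrent families of its bands, and put
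$$\eta_n=\max_{K\in\mathcal K'}|\nu_n[K]-\nu[K]|.$$
We claim that every curve $x$ satisfies
$$S'_{m,J}(x)-S_{n,J}(x)\le D'_m+\eta_n.\tag{4}$$
This is clear if $S'_{m,J}(x)=0$. Otherwise, let $K\in\mathcal K'$ be the intersection of the primed bands containing $G(x)$. Then $\nu'_m[K]=S'_{m,J}(x)$ and $\nu_n[K]\le S_{n,J}(x)$. Since $\nu'_m[K]-\nu[K]\le D'_m$ by Lemma 1, (4) follows.

Integrating (4) over the primed sample gives
$$\sup_{x\in C(I)}\{S_J(x)-S_{n,J}(x)\}\le ED_m+E'\eta_n.$$
By (1), Fubini's theorem and dominated convergence, $E'\eta_n\to0$ almost surely. Letting $n\to\infty$ and then $m\to\infty$ bounds the upper limit of the left side by $\delta$. Together with *(ii)*, this proves *(i)*. ∎

**Proof of Theorem 2:** *(i)* If $\delta=0$, any singleton works. Otherwise, choose a reduced free family $H$ with $\nu(H)>\delta-2\varepsilon$, and let $g\le h$ be as in Lemma 4. By Lemma 4 *(ii)* and symmetry, we may assume that $\nu(H\cap H^+)\ge\nu(H)/2$.

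Let $E$ be the closure of the set of finite minima of the curves $U_b$, $b\in H$. It is compact by the Arzelà–Ascoli theorem. With $K_n$ as in Step 2, put $x_n=U_{K_n}\in E$, which is defined for large $n$. By (1), the sample bands in $H$ almost surely form a dense sequence in $H$, so $x_n\downarrow h$ uniformly.

Let $R_m=\{b:L_b\le h,\ U_b\ge x_m\}$, taken to be empty while $x_m$ is undefined, and let $R=\bigcup_mR_m$. A band outside $R$ fails to contain $G(x_n)$ for all large $n$. Hence $\limsup_nS_J(x_n)\le\nu(R)$.

For $n\ge m$, every sample band in $H\cup R_m$ contains $G(x_n)$. Thus (1) gives $\liminf_nS_{n,J}(x_n)\ge\nu(H\cup R)$. Finally, $\nu(H^+\cap R)=0$ almost surely, by Lemma 3 and Fubini's theorem. Therefore
$$\liminf_n\{S_{n,J}(x_n)-S_J(x_n)\}\ge\nu(H\setminus R)\ge\nu(H\cap H^+)\ge\delta/2-\varepsilon.$$

*(ii)* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Compact sets are equicontinuous, so (c) implies (a) by part *(i)*. ∎

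**Proof of Theorem 3:** *(i)* Let $H$ be a reduced free family, and let $K$ be the band with boundaries $g$ and $h$. If $b\in H\setminus T(K)$, then $L_b<g$ and $U_b>h$ on the compact set $I$. Independent draws from the normalized measure $\nu|_H$ are almost surely dense in $H$. By Lemma 4 *(iii)*, $b$ contains a finite intersection of them, so $b\notin H^*$. Lemma 4 *(ii)* now gives $\nu(H)\le\nu(T(K))$. Hence $\delta\le\gamma_J(P)$.

Since $T(K)\subset T(G(L_K))\cup T(G(U_K))$, it remains to show that $S_J$ is continuous at a curve $x$ exactly when $\nu(T(G(x)))=0$.

If $x_r\to x$ uniformly and $b\notin T(G(x))$, then $\mathbf 1\{G(x_r)\subset b\}\to\mathbf 1\{G(x)\subset b\}$. Dominated convergence proves sufficiency. Conversely,
$$S_J(x)-\lim_{\eta\downarrow0}S_J(x+\eta)=\nu\{b\in[G(x)]:U_b(t)=x(t)\text{ for some }t\},$$
and $x-\eta$ gives the corresponding identity for $L_b$. Continuity at $x$ makes both masses zero.

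*(ii)* We show that the closed set $T(K)$ is free. Fix $b_0\in T(K)$, say with $U_{b_0}(t_0)=U_K(t_0)$. Since $X_1(t_0)$ has no atoms, $\nu\{b:U_b(t_0)=U_K(t_0)\}=0$. For almost all $b_1,\dots,b_N\in T(K)$, the curve $\min_kU_{b_k}$ therefore exceeds $U_{b_0}$ at $t_0$. It lies in every $b_k$, because all these bands contain $K$. Lower contacts are symmetric. By Fubini's theorem $T(K)$ is free, so $\gamma_J(P)\le\delta$. ∎

**Proof of Theorem 4:** First, every function $x:I\to\mathbb R$ satisfies $S_J(x)\le M_J$. Indeed, if $H\subset[G(x)]$ is compact and nonempty, then $\max_{b\in H}L_b$ is a curve lying in all the bands of $H$. So $\nu(H)\le M_J$, and inner regularity gives the claim.

The nonempty compact subsets of the compact metrizable space $I\times[-\infty,\infty]$ form a compact space under the Hausdorff metric. Any sequence of curves $x_n$ therefore has a subsequence along which $G(x_n)$ converges to a compact set $K$. This set projects onto $I$.

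The relation $K\subset b$ is closed in the pair $(K,b)$. If $\mu_n\to\nu$ weakly, apply the portmanteau theorem to the product of $\mu_n$ and the point mass at $G(x_n)$. Along the subsequence,
$$\limsup_n\mu_n[G(x_n)]\le\nu[K].\tag{5}$$
If $\nu[K]>0$, then $K$ is a bounded subset of $I\times\mathbb R$, and every function whose graph lies in $K$ has depth at least $\nu[K]$. In particular, $\nu[K]\le M_J$ always.

*(i)* Attainment is trivial if $M_J=0$. Otherwise, use (5) with $\mu_n=\nu$ and curves whose depths tend to $M_J$.

Next, work on the event that $\nu_n\to\nu$ weakly. The function $S_{n,J}$ takes finitely many values, so it has a maximizer in $C(I)$. Applying (5) to these maximizers, with $\mu_n=\nu_n$, gives $\limsup_n\sup_xS_{n,J}(x)\le M_J$. The matching lower bound follows from (1), applied to a fixed sequence of curves whose depths tend to $M_J$.

*(ii)* Either uniqueness assumption forces $M_J>0$. By (5), every subsequential limit $K$ of $G(m_n)$ satisfies $\nu[K]\ge M_J$. Hence $K$ is bounded, and every function with graph in $K$ has depth $M_J$.

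Under (a), this gives $K=G(m)$, and $m$ is continuous because its graph is compact. Under (b), equicontinuity implies that each vertical section of $K$ is a single point. So $K$ is the graph of a curve, which must be $m$.

In both cases $G(m_n)\to G(m)$. If the convergence of $m_n$ were not uniform, some sequence $(t_n,m_n(t_n))$ would have a limit point outside $G(m)$, a contradiction. ∎

**Proof of Proposition 1:** The marginals are absolutely continuous. Every band formed by two curves of opposite signs belongs to $T(G(0))$, and these bands have mass $1/2$. Theorem 3 gives *(i)*.

Two curves with the same sign $\sigma$ meet at the point $\big((V_1+V_2)/2,\ \sigma(V_1-V_2)^2/4\big)$, and any function in their band must pass through it. For a fixed function $x$ and a given value of $V_1+V_2$, at most two values of $V_1-V_2$ allow this. Such pairs therefore contribute nothing to $S_2(x)$, and
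$$S_2(x)=\tfrac12\Pr\{(\cdot-V)^2\ge x\}\,\Pr\{-(\cdot-V)^2\le x\}.$$
This equals $1/2$ for $x=0$, and it is smaller if $x(t)\ne0$ for some $t$. Hence $M_2=1/2$, and $\delta_2(P)=1/2$ by *(i)* and Theorem 1.

The curve $x_n$ is a minimum of 2-Lipschitz curves and is positive outside a finite set. The inequality $(\cdot-V)^2\ge x_n$ requires $x_n(V)=0$, so $S_2(x_n)=0$. Yet $x_n$ lies in every sample band formed by two curves of opposite signs, and the proportion of these pairs tends to $1/2$. Theorem 4 *(i)* supplies the matching upper bound. ∎

**Proof of Proposition 2:** Split finitely many independent standard Brownian motions into two nonempty groups. Almost surely, at some time all members of the first group lie strictly below all members of the second. Indeed, this event has the same positive probability at each time $1/k$. It therefore occurs for infinitely many $k$ with positive probability, and this probability is one by Blumenthal's zero-one law.

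Fix a curve $x$, and put $H=[G(x)]$. Call a band *pure* if all its generating curves have the same value of $\zeta$. By the preceding fact, two independent pure bands with the same value of $\zeta$ are almost surely not concurrent. Any two bands of $H$ are concurrent, so the pure bands in $H$ form a null set.

Now take independent bands $b_0,\dots,b_N$. Almost surely, at some time $t$ all the Brownian components of $b_0$ lie below all those of $b_1,\dots,b_N$. If none of these bands is pure, each has a generating curve with $\zeta=1$, and so $U_{b_0}(t)<\min_{k\ge1}U_{b_k}(t)$. Hence $H$ is free, and $\delta\ge S_J(x)$.

Taking the supremum over $x$ and using Theorem 1 gives $\delta=M_J$. The constant curve $a/2$ has depth at least $2q(1-q)\Pr\{\|W\|_\infty\le a/2\}^2$, which is positive. ∎

**Proof of Proposition 3:** Both boundaries of $\nu$-almost every band are subsums of $\sum_k\varphi_k$.

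Suppose that $\sum_kp_k^N<\infty$. For $N$ independent bands, the probability that $\varphi_k$ appears in all the upper boundaries is at most $(Jp_k)^N$. By the Borel–Cantelli lemma, $\min_{i\le N}U_{b_i}$ is a finite subsum for $\nu^N$-almost every $(b_1,\dots,b_N)$.

Assume that some free family $H$ has positive mass, and draw $b_1,b_2,\dots$ independently from the normalized measure $\nu|_H$. Almost surely, the sets $b_1\cap\dots\cap b_r$ form a strictly decreasing sequence of bands. For $r\ge N$, both of their boundaries are subsums of one finite sum. This leaves only finitely many possible bands, a contradiction. Hence $\delta=0$.

Suppose instead that $\sum_kp_k^N=\infty$ for all $N$. Let $\mu\le\nu$ be the contribution of the pairs in which exactly one curve has $\zeta=0$. It has mass $1/2$, and its bands have lower boundary zero and upper boundary distributed as $\sum_k\xi_k\varphi_k$.

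We have $\sum_kp_k^N(1-p_k)=\infty$. By the second Borel–Cantelli lemma, for $\mu^{N+1}$-almost every $(b_0,\dots,b_N)$, some $\varphi_k$ appears in $U_{b_1},\dots,U_{b_N}$ but not in $U_{b_0}$. The curve $\varphi_k$ then lies in $b_1,\dots,b_N$ but not in $b_0$. On $H=\{d\mu/d\nu>0\}$ the measures $\mu$ and $\nu$ are equivalent. Thus $H$ is free and $\nu(H)\ge1/2$. ∎
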